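\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}

\begin{document}

\title{\LARGE {\bf Collision-Free Traffic on a Spherical Manifold:\\ Small Speed Adjustments Attain the Packing Exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many objects can travel forever along great circles of the unit sphere while staying a small distance $\delta$ apart. Area limits their number to $O(\delta^{-2})$. We show that this exponent is attained if slight speed adjustments are allowed. For every $\eta>0$ and all small $\delta$, there are $\delta^{-2+\eta}$ such objects, each within $C\delta$ of a uniform motion and with speed within $\delta\log^C(1/\delta)$ of one, where $C$ depends only on $\eta$. The area exponent is also attained when inclinations are limited to $\delta^\alpha$, $0<\alpha<1$. In that case we prove that speed adjustments of size $o(\delta\log(1/\delta))$ do not suffice. Finally, with exactly constant speeds that may differ between circles, we construct $c\,\delta^{-5/3}/\log^5(1/\delta)$ objects that stay $\delta$ apart.
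\end{abstract}

\section{INTRODUCTION}

Collision cones \cite{cone} describe the velocities that bring two objects into contact. Chakravarthy and Ghose \cite{cg} carried this theory to the sphere, and found the speed ratios and headings for which two objects on great circles collide after given numbers of revolutions. Their conditions reflect a difficulty that is absent in the plane: any two routes cross, and the crossing recurs on every revolution. This raises the question of how much traffic a sphere can carry when every pair must avoid every collision cone.

The question is known in astrodynamics as the capacity of an orbital shell. Lattice designs are optimized numerically in \cite{slots}. Arnas and Linares \cite{al} obtain analytical capacities of order $\delta^{-1}$, where $\delta$ is the separation. The area estimate, of order $\delta^{-2}$, is also in use \cite{area}, although it ignores the motion. Densely packed clusters are constructed in \cite{pb}, but their orbits are eccentric and leave the sphere. Non-colliding discs in the plane are studied in \cite{bsw}. Resolving conflicts by speed changes \cite{pfb} and interleaving periodic streams \cite{rhythm} are established ideas in traffic control, and we use both. For the models below, we know of no published lower bound with exponent greater than one.

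Our main result, Theorem 1, is that the area estimate has the correct exponent if routes and phases may be chosen freely and speeds may vary by $\delta$ times a power of $\log(1/\delta)$. It also applies to routes whose inclination is at most $\delta^\alpha$, for fixed $0<\alpha<1$. For such routes, Theorem 2 shows that this amount of control is optimal up to the power of the logarithm. Theorem 3 treats the model of \cite{cg} itself, with constant but possibly unequal speeds, and gives a lower bound with exponent $5/3$. All these results concern the limit $\delta\to0$.

\section{COLLISION-FREE TRAFFIC IN EUCLIDEAN SPACE}

In the plane, motion costs no capacity, because any packing of discs can be translated at a constant velocity. The spherical counterpart is a rigid rotation, which keeps only the equator on a great circle. At unit angular speed, an object at a small latitude $w$ needs a lateral acceleration of about $w$. An equatorial band rotating with an acceleration budget $\varepsilon$ therefore holds $O(\delta^{-1}+\varepsilon\delta^{-2})$ objects. For the budget used in Theorem 1, this is only $\delta^{-1+o(1)}$. We shall instead make the streams of objects pass through one another.

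\section{PRELIMINARIES}

The sphere has radius one and distances are chordal. Moving objects are {\it $\delta$-separated} if any two are at distance at least $\delta$ at all times. Circular patches of geodesic radius $\delta/2$ around them then never overlap. The {\it inclination} of an oriented great circle is the angle between its axis and a fixed reference axis.

Let $N(\delta,\varepsilon,w)$ be the largest number of $\delta$-separated objects, each moving on a great circle of inclination at most $w$, with speeds always in $[1-\varepsilon,1+\varepsilon]$. These objects lie in a band of half-width $w$, so comparing areas gives
\begin{equation}
N(\delta,\varepsilon,w)=O(w\delta^{-2}),\qquad w\ge\delta. \label{areabound}
\end{equation}
We write $f\asymp g$ if $f/g$ lies between positive absolute constants. For a planar vector $(x,y)$, we put
\[
p_t(x,y)=y\cos t-x\sin t .
\]

\section{ENGAGEMENT GEOMETRY ON A SPHERE}

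\subsection{Equal speeds}

Identify $\mathbb R^3$ with the imaginary quaternions, and take $\qk$ as the reference axis. Every unit-speed motion on a great circle has the form
\[
P_q(t)=q\,n(t)\,\bar q,\qquad n(t)=\qi\cos t+\qj\sin t,
\]
for a unit quaternion $q=q_0+q_1\qi+q_2\qj+q_3\qk$. Its inclination $\iota$, and the effect of an advance $\tau$ along the circle, are given by
\begin{equation}
\tan^2\frac\iota2=\frac{q_1^2+q_2^2}{q_0^2+q_3^2},\qquad P_q(t+\tau)=P_{qe^{\qk\tau/2}}(t). \label{shift}
\end{equation}
The next lemma is a quaternion form of the known miss-distance formula for circular orbits (compare \cite{al}).

\medskip\noindent{\bf Lemma 1:} If $r=\bar qq'$, then
\[
|P_q(t)-P_{q'}(t)|=2\sqrt{r_3^2+p_t(r_1,r_2)^2}.
\]
In particular, the miss distance is $2|r_3|$.

\noindent{\bf Proof:} The distance equals $|n-rn\bar r|=|nr-rn|=2|n\times(r_1,r_2,r_3)|$. $\blacksquare$

\medskip
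Thus $r_3$ decides whether two objects conflict, and the direction of $(r_1,r_2)$ decides when.

\subsection{Unequal speeds}

As in \cite{cg}, the two intersection points of two great circles are called their poles.

\medskip\noindent{\bf Lemma 2:} Let two objects have constant speeds $V,V'\ge1$ on great circles whose axes make an angle $\gamma\in(0,\pi/2]$. Suppose that, at each pole, every passage time of one differs by at least $\Phi$ from every passage time of the other. Then their distance is always at least $\Phi/(3+2|V-V'|/\gamma)$.

\noindent{\bf Proof:} At a given time, let $s,s'$ be the signed arcs from a common pole to the two objects. By the spherical cosine rule, their distance $d$ satisfies
\[
d^2=4\cos^2\frac\gamma2\,\sin^2\frac{s-s'}2+4\sin^2\frac\gamma2\,\sin^2\frac{s+s'}2 .
\]
We may add $2\pi$ to either arc, or change the pole and add $\pi$ to both. So we may assume $|s\pm s'|\le\pi$. Then $|s-s'|\le3d$ and $|s+s'|\le4d/\gamma$. Hence
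\[
\Phi\le\Big|\frac sV-\frac{s'}{V'}\Big|\le|s-s'|+\tfrac12|s+s'|\,|V-V'|\le d\Big(3+\frac{2|V-V'|}{\gamma}\Big). \qquad\blacksquare
\]

\section{SYNCHRONIZED ROUTES AND THEIR SCHEDULES}

We will take $q$ proportional to $1+x\qi+y\qj+z\qk$. For two such quaternions, $r_3$ is proportional to $z'-z-(xy'-x'y)$. Suppose that $z$ runs through the multiples of a number $h$, and that every determinant $xy'-x'y$ is very close to a multiple of $h$. Then each pair either misses by a distance of order at least $h$, or collides almost exactly. Small advances along the circles can separate the pairs of the second kind without endangering those of the first.

This section constructs a large set of points $(x,y)$ with this property, together with the advances. It is a digit set whose direction changes with the scale, as in Venetian blind constructions \cite{falconer}. Scales that interact in the determinant are given the same direction. This adapts the orthogonal-line examples for the fractal uncertainty principle (see \cite{cohen}).

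\subsection{The routes}

Fix an integer $J\ge4$. Let $L=2GJ$, where the integer $G$ is sufficiently large in terms of $J$. Define
\[
M=L^{3J},\qquad B=L^3M,\qquad D=B^J=M^{J+1},\qquad T=B^L=D^{2G}.
\]
For each {\it level} $\ell=0,\dots,L-1$, let
\[
\theta_\ell=\min(\ell,L-1-\ell),\qquad e_\ell=(1,\theta_\ell).
\]
Since $|e_\ell|\le L/2$, any levels $\ell_j$ and any integers $c_j$ with $|c_j|<M$ satisfy
\begin{equation}
\Big|\sum_{0\le j<s}c_jB^je_{\ell_j}\Big|\le MLB^{s-1}=\frac{B^s}{L^2}. \label{tail}
\end{equation}
For $0\le g<2G$, {\it block} $g$ consists of the levels $gJ,\dots,gJ+J-1$. It is a lower block if $g<G$ and an upper block otherwise. Put
\[
U_g=\Big\{\sum_{0\le j<J}d_jB^je_{gJ+j}:\ d_j\in\{0,\dots,M-1\}\Big\}\subset\mathbb Z^2 .
\]
The first coordinate determines the digits, so $|U_g|=M^J$.

Call a level $\ell$ {\it critical} at time $t$ if $|p_t(e_\ell)|<1/L$. Call a block critical if it contains a critical level. When $\theta_\ell\ne\theta_{\ell'}$, we have
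\[
1\le|\det(e_\ell,e_{\ell'})|\le\tfrac L2\big(|p_t(e_\ell)|+|p_t(e_{\ell'})|\big),
\]
so $\ell$ and $\ell'$ cannot both be critical. At any time, therefore, the lower blocks together contain at most one critical level, and so do the upper blocks.

A {\it strip} at time $t$ is a set $\{a\in\mathbb R^2:|p_t(a)-c|\le1/(5L)\}$, with $c\in\mathbb R$. A standard random thinning limits the number of points in every strip.

\medskip\noindent{\bf Lemma 3:} There is a set $W_g\subset U_g$ with $|W_g|\ge M^{J-3}$ such that every strip contains at most $4J$ points of $W_g$. If block $g$ is not critical at time $t$, then every strip at time $t$ contains at most one point of $W_g$.

\noindent{\bf Proof:} Suppose that the highest digit in which $a,a'\in U_g$ differ has index $j$, and that its level is not critical. By (\ref{tail}),
\[
|p_t(a-a')|\ge B^j(L^{-1}-L^{-2})\ge1/(2L),
\]
so $a$ and $a'$ share no strip at time $t$. This proves the last assertion. It also shows that points of $U_g$ in a common strip have distinct digits at the critical level. Hence each strip contains at most $M$ points of $U_g$.

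Keep each point of $U_g$ independently with probability $M^{-2}$. A given strip keeps more than $4J$ points with probability at most $\binom M{4J+1}M^{-2(4J+1)}\le M^{-4J-1}$. Half-planes cut at most $k^2$ subsets from a planar set of $k\ge2$ points \cite{cover}, so strips cut at most $M^{4J}$ subsets from $U_g$. The probability that some strip fails is thus at most $1/M$. By Chebyshev's inequality, fewer than $M^{J-2}/2$ points are kept with probability at most $4M^{2-J}$. These two probabilities sum to less than one. $\blacksquare$

\medskip
For $0\le m\le2G$, define
\[
E_m=\Big\{\sum_{0\le g<m}D^ga_g:\ a_g\in W_g\Big\}\subset\mathbb Z^2 .
\]
Each point of $E_m$ determines its components $a_g$. Lemma 3 and (\ref{tail}) give
\begin{equation}
|E_m|\ge M^{(J-3)m}\ge D^mT^{-4/J},\qquad |u|\le D^m/L^2\quad(u\in E_m). \label{size}
\end{equation}

\medskip\noindent{\bf Lemma 4:} For all $u,u'\in E_m$, the number $\det(u,u')$ is within $T/L^3$ of a multiple of $T$.

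\noindent{\bf Proof:} In terms of the digits of $u$ and $u'$,
\[
\det(u,u')=\sum_{\ell,\ell'}d_\ell\,d'_{\ell'}\,B^{\ell+\ell'}(\theta_{\ell'}-\theta_\ell).
\]
Terms with $\ell+\ell'\ge L$ are multiples of $T$. Terms with $\ell+\ell'=L-1$ vanish, because $\theta_\ell=\theta_{\ell'}$. There are at most $L^2$ other terms, each of size at most $M^2B^{L-2}L=T/L^5$. $\blacksquare$

\subsection{The schedules}

The advances follow a priority rule: within each block, a point advances by one step for every earlier point whose projection is currently close to its own.

\medskip\noindent{\bf Lemma 5:} Let $A=100J^2$. There are smooth $2\pi$-periodic functions $F_u:\mathbb R\to[0,A]$, $u\in E_m$, with $|\dot F_u|=O_J(D)$ and $|\ddot F_u|=O_J(D^2)$, such that for all $u\ne u'$ and all $t$,
\begin{equation}
|p_t(u-u')|\le\frac{|u-u'|}{D}\quad\Longrightarrow\quad|F_u(t)-F_{u'}(t)|\ge1. \label{sched}
\end{equation}

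\noindent{\bf Proof:} Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Give each $W_g$ a total order $\prec$. For $a\in W_g$, put
\[
f_{g,a}(t)=\sum_{b\in W_g,\ b\prec a}\chi\big(10L\,p_t(a-b)\big).
\]
Only points $b$ in the strip centered at $a$ contribute to this sum or to its derivatives. By Lemma 3, $0\le f_{g,a}\le4J$, and nothing contributes unless block $g$ is critical.

We claim that, for $a'\prec a$,
\begin{equation}
|p_t(a-a')|\le2/L^2\quad\Longrightarrow\quad f_{g,a}(t)-f_{g,a'}(t)\ge\tfrac12. \label{prio}
\end{equation}
The term $b=a'$ contributes one to $f_{g,a}$. Any $b\prec a'$ that contributes to either sum lies in the strip centered at $a$. There are at most $4J$ such points, and for each of them the two contributions differ by at most $20\|\chi'\|_\infty/L$. The remaining terms of $f_{g,a}$ are nonnegative. The difference is therefore at least $1-80J\|\chi'\|_\infty/L$, which proves (\ref{prio}).

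For $u=\sum_{g<m}D^ga_g$, define
\[
F_u=2\sum_{g<\min(m,G)}f_{g,a_g}+20J\sum_{G\le g<m}f_{g,a_g}.
\]
At most one block contributes to each sum at any time, so $0\le F_u\le8J+80J^2\le A$. By (\ref{tail}), every argument of $\chi$ is a sinusoid in $t$ of amplitude at most $D$. This gives the derivative bounds.

Now assume the hypothesis of (\ref{sched}), and let $g$ be the highest block with $a_g\ne a'_g$. By (\ref{tail}),
\[
|u-u'|\le D^{g+1}/L^2,\qquad |u-u'-D^g(a_g-a'_g)|\le D^g/L^2 .
\]
It follows that $|p_t(a_g-a_g')|\le2/L^2$. So (\ref{prio}) applies to this pair, and block $g$ is critical. The blocks above $g$ contribute equally to $F_u$ and $F_{u'}$.

If $g$ is a lower block, the blocks below it are not critical, and $|F_u-F_{u'}|\ge2\cdot\frac12=1$. If $g$ is an upper block, the only contribution below it comes from at most one lower block. Then $|F_u-F_{u'}|\ge10J-8J\ge1$. $\blacksquare$

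\section{CAPACITY OF A SPHERICAL MANIFOLD WITH SMALL SPEED ADJUSTMENTS}

We now place these routes on the sphere.

\medskip\noindent{\bf Theorem 1:} For every $\eta>0$ there are $C,\delta_0>0$ with the following property. For all $0<\delta<\delta_0$ and $0<w\le1$, there are at least $w\,\delta^{-2+\eta}$ objects
\[
X_i(t)=P_{q_i}\big(t+\tau_i(t)\big)
\]
that are $\delta$-separated and move on great circles of inclination at most $w$. The functions $\tau_i$ are smooth and $2\pi$-periodic, and
\begin{equation}
|\tau_i|\le C\delta,\qquad|\dot\tau_i|+|\ddot\tau_i|\le\delta\log^C(1/\delta). \label{control}
\end{equation}

\noindent{\bf Proof:} {\it Parameters.} Fix an integer $J\ge4$ with $4/J<\eta$, and put $h=20A\delta$. Let $L$ be the largest multiple of $2J$ for which $hTD^2\le1/64$. Then $L\to\infty$ as $\delta\to0$. Since $\log(TD^2)=3(J+1)(L+2J)\log L$, we have
\begin{equation}
L\le\log(1/\delta),\qquad D\le\log^{3J(J+1)}(1/\delta),\qquad T=\delta^{-1+o(1)}. \label{params}
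\end{equation}
Put $\lambda=\sqrt{h/T}$, so that
\begin{equation}
\lambda^2T=h,\qquad\lambda T=h/\lambda\le1/(8D). \label{lambda}
\end{equation}
If $\lambda>w$, take $m=0$. Otherwise take the largest $m\le2G$ with $\lambda D^m\le w$. In all cases $D^m\ge wT$. Indeed, either $D^m=T$, or $D^m>w/(\lambda D)\ge wT$.

\smallskip
{\it The objects.} For each $u=(u_1,u_2)\in E_m$ and each $z\in h\mathbb Z$ with $|z|\le1/(8D)$, take an object with
\[
v=\lambda u_1\qi+\lambda u_2\qj+z\qk,\qquad q=\frac{1+v}{|1+v|},\qquad\tau(t)=4\delta F_u(t).
\]
By (\ref{size}) and (\ref{lambda}), $|v|\le1/(4D)$. By (\ref{shift}), the inclination is at most $2\lambda|u|\le w$. The number of objects is at least
\[
\frac{|E_m|}{8Dh}\ge\frac{wT^{1-4/J}}{8Dh}=w\,\delta^{-2+4/J+o(1)},
\]
where the $o(1)$ does not depend on $w$. The bounds (\ref{control}) follow from Lemma 5 and (\ref{params}).

\smallskip
{\it Separation.} Suppose that distinct objects $(u,z)$ and $(u',z')$ are at distance less than $\delta$ at time $t$. Their advances are at most $4A\delta$, so $|P_q(t)-P_{q'}(t)|\le9A\delta$. We have $r=\bar qq'=R/|R|$, where
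\begin{equation}
R=(1-v)(1+v')=1+v\cdot v'+(v'-v)-v\times(v'-v) \label{R}
\end{equation}
and $1\le|R|\le1.01$. Lemma 1 gives
\begin{equation}
|R_3|\le h/4,\qquad|p_t(R_1,R_2)|\le h/4. \label{near}
\end{equation}
Now $R_3=z'-z-\lambda^2\det(u,u')$. By Lemma 4, this is within $h/L^3$ of a multiple of $h$. By (\ref{near}), that multiple is zero. Hence
\begin{equation}
|r_3|\le|R_3|\le h/L^3\le\delta/2. \label{exact}
\end{equation}
If $u=u'$, this forces $z=z'$. So $u\ne u'$, and (\ref{lambda}) gives
\[
b:=\lambda|u-u'|\ge\lambda\ge8Dh .
\]
Also $|z'-z|\le|R_3|+\lambda|u|\,b\le b$, and therefore $|v'-v|\le2b$. From (\ref{R}) and (\ref{near}),
\[
\lambda|p_t(u'-u)|\le\frac h4+|v|\,|v'-v|\le\frac b{32D}+\frac b{2D}\le\frac bD .
\]
This is the hypothesis of (\ref{sched}). Thus $\beta=(\tau'(t)-\tau(t))/2$ satisfies $2\delta\le|\beta|\le2A\delta$, where $\tau'$ denotes the advance of the second object.

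By (\ref{shift}), the actual distance at time $t$ is given by Lemma 1 with $r$ replaced by $e^{-\qk\tau/2}\,r\,e^{\qk\tau'/2}$. The $\qk$-component of this quaternion is $r_0\sin\beta+r_3\cos\beta$. Since $r_0\ge0.9$ and $|\sin\beta|\ge1.9\delta$, (\ref{exact}) shows that its absolute value exceeds $\delta$. The distance therefore exceeds $2\delta$, a contradiction. $\blacksquare$

\medskip
These objects form a cluster around the single trajectory $P_1(t)$. Copies of the cluster can be spread over the sphere in any prescribed proportions.

\medskip\noindent{\bf Corollary 1:} Fix $\eta>0$ and a Borel probability measure on the pairs (position, heading). For all small $\delta$, there are at least $\delta^{-2+\eta}$ $\delta$-separated objects on great circles satisfying (\ref{control}), whose initial empirical distribution tends weakly to that measure as $\delta\to0$.

\noindent{\bf Proof:} Approximate the measure by equal masses at the initial states of $P_{s_1},\dots,P_{s_k}$. After an arbitrarily small perturbation, $(\bar s_is_j)_3\ne0$ for all $i\ne j$. By Lemma 1, these $k$ motions have positive miss distances. Rotate the cluster of Theorem 1, with $w=1$, by each $s_i$. Since $|v|\le1/(4D)\to0$, the $i$th copy stays within $o(1)$ of $P_{s_i}$ in position and heading. The union is thus $\delta$-separated for small $\delta$. Let the approximation improve sufficiently slowly as $\delta\to0$. $\blacksquare$

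\medskip
We next ask how much speed control is necessary.

\medskip\noindent{\bf Theorem 2:} Let $K\ge1$ and $K\delta\le1/2$. Then, for every $w$,
\begin{equation}
N(\delta,K\delta,w)\le3^{126K}N(\delta/2,0,w). \label{reduce}
\end{equation}
If $w\le1$, then moreover
\begin{equation}
N(\delta/2,0,w)=O(\delta^{-1}+w^2\delta^{-2}). \label{band}
\end{equation}

\noindent{\bf Proof:} Write the objects as $P_{q_i}(t+\tau_i(t))$, with $\tau_i(0)=0$ and $|\dot\tau_i|\le K\delta$. Record the integers $\lfloor20\tau_i(t)/\delta\rfloor$ at the multiples of $1/(20K)$ in $[0,2\pi]$. Consecutive entries differ by at most one, so there are at most $3^{126K}$ records. Keep the objects with the most common record, and let $\tau_*$ be the advance of one of them. All their advances are within $3\delta/20$ of $\tau_*$ on $[0,2\pi]$. Hence the points $P_{q_i}(t+\tau_*(t))$ are at least $\delta/2$ apart on that interval. The values $t+\tau_*(t)$ cover $[0,\pi]$, and distances between unit-speed motions have period $\pi$. This proves (\ref{reduce}).

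For (\ref{band}), write each quaternion as
\[
q=\frac{(1+u_1\qi+u_2\qj)\,e^{\qk\phi}}{\sqrt{1+|u|^2}},\qquad|u|\le\tan(w/2)<0.55 .
\]
Multiplying out $r=\bar qq'$ gives
\[
|r_3|\le\big|\sin\big(\phi'-\phi-\Theta(u,u')\big)\big|,\qquad\Theta(u,u')=\tan^{-1}\frac{\det(u,u')}{1+u\cdot u'}.
\]
On this disc of values of $u$, the function $\Theta$ is antisymmetric and has bounded second derivatives. For any point $o$ of the disc, it follows that
\[
\Theta(u,u')=\Theta(o,u')-\Theta(o,u)+O(|u-o|\,|u'-o|).
\]
Cover the disc by $O(1+w^2/\delta)$ discs of radius $c\sqrt\delta$ with centers $o$ in it, where $c$ is a small absolute constant. Separation requires $|r_3|\ge\delta/4$. Within one small disc, the numbers $\phi-\Theta(o,u)$ must therefore be at least $\delta/8$ apart modulo $\pi$. So each small disc accounts for $O(1/\delta)$ objects. $\blacksquare$

\medskip\noindent{\bf Corollary 2:} Fix $0\le\alpha<1$, and let $\delta\to0$.

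(a) If $\varepsilon/\delta$ grows faster than every power of $\log(1/\delta)$, then
\[
N(\delta,\varepsilon,\delta^\alpha)=\delta^{-(2-\alpha)+o(1)}.
\]

(b) If $\varepsilon=o(\delta\log(1/\delta))$, then
\[
N(\delta,\varepsilon,\delta^\alpha)\le\delta^{-\max(1,\,2-2\alpha)+o(1)}.
\]
For $\alpha>0$, the bound in (b) is smaller than the value in (a) by a power of $\delta$.

\noindent{\bf Proof:} Part (a) follows from Theorem 1 and (\ref{areabound}). Part (b) follows from Theorem 2 with $K=\max(1,\varepsilon/\delta)$. $\blacksquare$

\medskip\noindent{\bf Example 1:} Let the inclinations be at most $\sqrt\delta$. With a speed tolerance of $\delta$, the whole band holds $O(1/\delta)$ objects, which is the order attained by the equator alone. With a tolerance of $\delta^{0.99}$, it holds $\delta^{-3/2+o(1)}$ objects, as it would if they were at rest.

\section{CAPACITY OF A SPHERICAL MANIFOLD WITH CONSTANT SPEEDS}

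We now allow no control, and use the speed ratios instead. For real $a,b$, consider the great circle through the points
\[
\frac{(1,x,ax+b)}{\sqrt{Q(x)}},\qquad Q(x)=1+x^2+(ax+b)^2,
\]
oriented by increasing $x$. Its axis is $\Omega=(-b,-a,1)$. Its arc length element is $V\,dx/Q(x)$, where $V=|\Omega|$. We give the objects on this circle the speed $V$, so that $dt=dx/Q(x)$.

Suppose that $\pi/V\in h\mathbb Z$ for a small $h>0$. Place $2\pi/(Vh)$ equally spaced objects on the circle, so that one passes the point $x=0$ at each time in $h\mathbb Z$. We call this a {\it lane}. Its objects are at least $h$ apart. The point with parameter $\xi$ and its antipode are both passed exactly at the times $\int_0^\xi dx/Q+h\mathbb Z$.

Take two lanes with $1\le a<a'\le2$ and $0\le b'<b\le1$. They cross at $\xi=(b-b')/(a'-a)$. Write $\tilde Q$ for the function $Q$ of the second lane. At both poles, their passage times differ modulo $h$ by
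\[
\Phi=\int_0^\xi\Big(\frac1{\tilde Q}-\frac1Q\Big)dx=(a'-a)\int_0^\xi\frac{(\xi-x)\big((a+a')x+b+b'\big)}{Q\tilde Q}\,dx .
\]
The analogous planar lanes, with $dt=dx$, would always collide. Here the curvature makes $\Phi$ positive. If $\xi\le1$, then $1\le Q\tilde Q\le121$ on $[0,\xi]$, and so
\begin{equation}
\frac{(a'-a)\,\xi^3}{363}\le\Phi\le(a'-a)(\xi^3+b\xi^2). \label{phi}
\end{equation}
The angle $\gamma$ between the axes is acute. Since both axes have third coordinate one,
\[
|V-V'|\le|\Omega-\Omega'|\le|\Omega\times\Omega'|\le6\gamma .
\]
By Lemma 2, if $\Phi\le h/2$, then objects in the two lanes stay at least $\Phi/15$ apart. It remains to choose many lanes so that $(a'-a)\xi^3$ has nearly the same size for all pairs.

\medskip\noindent{\bf Theorem 3:} There are absolute constants $c,C>0$ such that the following hold for all small $\delta$.

(a) There are at least $c\,\delta^{-5/3}/\log^5(1/\delta)$ $\delta$-separated objects, each moving on a great circle with a constant speed in $[1,3]$.

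(b) Suppose in addition that every circle must pass within $\rho$ of a given point, where $\delta\le\rho\le\delta^{1/3}$. Then the largest possible number of objects lies between $c\,\rho\,\delta^{-2}/\log^6(1/\delta)$ and $C\rho\,\delta^{-2}$.

\noindent{\bf Proof:} For a large integer $n$, put $\kappa=2+1/n$, $\sigma=\kappa^{-3n/2}$ and $h=\sigma/100$. Note that $\kappa^\ell\asymp2^\ell$ for $0\le\ell\le n$. For $d\in\{0,1\}^n$, define
\[
b_d=h\sum_{0\le\ell<n}(1-d_\ell)\kappa^\ell,\qquad a_d=1+\sigma\sum_{0\le\ell<n}d_\ell\,\kappa^{3\ell/2}+\zeta_d .
\]
Here $\zeta_d\in[0,5h]$ is chosen so that $\pi/V\in h\mathbb Z$. This is possible because $|\partial(\pi/V)/\partial a|=\pi a/V^3\ge1/5$ for $1\le a\le2$ and $0\le b\le1$. We have $1\le a_d\le2$ and $0\le b_d\le h\kappa^n=\kappa^{-n/2}/100$. In particular, all speeds lie in $[1,3]$.

Let $\ell$ be the highest index at which $d$ and $d'$ differ, say with $d_\ell=0$ and $d'_\ell=1$. Summing geometric series, and using $\kappa^{3/2}>2.8$, gives
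\[
\frac13\le\frac{a_{d'}-a_d}{\sigma\kappa^{3\ell/2}}\le2,\qquad\frac1{n+1}\le\frac{b_d-b_{d'}}{h\kappa^\ell}\le2 .
\]
Therefore
\[
\frac{\kappa^{-\ell/2}}{200(n+1)}\le\xi\le\frac{6\,\kappa^{-\ell/2}}{100}.
\]
The powers of $\kappa$ cancel in (\ref{phi}). For an absolute constant $c_0\in(0,1)$, we obtain
\[
\frac{15c_0h}{n^3}\le\Phi\le\frac{2\sigma(216+36)}{100^3}<\frac h2 .
\]
The $2^n$ lanes thus form a $(c_0h/n^3)$-separated system with at least $2^n/h\asymp h^{-5/3}$ objects. Take the largest $n$ with $c_0h/n^3\ge\delta$. Then $h\asymp\delta\log^3(1/\delta)$, which proves (a).

For (b), let the given point be $(1,0,0)$. Lane $d$ passes within $b_d$ of it. Take the largest $m\in\{0,\dots,n\}$ with $h(\kappa^m-1)\le\rho$. Keep the $2^m$ lanes that have $d_\ell=1$ for all $\ell\ge m$. These lanes satisfy $b_d\le\rho$. Since $\rho/h\le h^{-2/3}\asymp2^n$, their number is at least a constant times $\rho/h$. Each has at least $1/h$ objects, which gives the lower bound.

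For the upper bound, every object spends at least a fraction $\rho/\pi$ of its period within $2\rho$ of the given point. That region holds $O(\rho^2/\delta^2)$ objects at any time. Averaging over time gives the bound $O(\rho/\delta^2)$. $\blacksquare$

\section{CONCLUSIONS}

Although all great circles cross, a sphere can carry $\delta^{-2+\eta}$ objects along them, provided that speeds may vary by $\delta$ times a power of $\log(1/\delta)$. When inclinations are at most $\delta^\alpha$, with $0<\alpha<1$, this is also the least control that attains the area exponent, up to the power of the logarithm. With no control and freely chosen speed ratios, the exponent on the whole sphere lies between $5/3$ and $2$. We have not determined it, nor whether a fixed positive fraction of the area can be covered in either model. The constants in the proofs are large, so the constructions establish growth rates and are not designs for practical separations.

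\begin{thebibliography}{99}

\bibitem{cone} A. Chakravarthy and D. Ghose, ``Obstacle avoidance in a dynamic environment: a collision cone approach,'' {\it IEEE Trans. Systems, Man, and Cybernetics, Part A}, vol. 28, 1998.

\bibitem{cg} A. Chakravarthy and D. Ghose, ``Collision course for objects moving on a spherical manifold,'' arXiv:2312.09562.

\bibitem{slots} D. Arnas, M. Lifson, R. Linares and M. Avenda\~no, ``Definition of Low Earth Orbit slotting architectures using 2D lattice flower constellations,'' {\it Advances in Space Research}, vol. 67, 2021.

\bibitem{al} D. Arnas and R. Linares, ``Non-self-intersecting trajectories and their applications to satellite constellation design and orbital capacity,'' arXiv:2110.07823.

\bibitem{area} B. Indermuehle et al., ``Towards genuine coexistence: per-satellite emission and radiation limits to protect radio astronomy and geodetic VLBI at 1--14 GHz from satellite constellations,'' arXiv:2608.11659.

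\bibitem{pb} J. P\'enot and H. Balakrishnan, ``Designing dense satellite clusters for distributed space-based datacenters,'' arXiv:2605.15335.

\bibitem{bsw} I. Benjamini, A. Shamov and B. Weiss, ``Non-colliding billiards in the plane,'' arXiv:2605.23575.

\bibitem{pfb} L. Pallottino, E. Feron and A. Bicchi, ``Conflict resolution problems for air traffic management systems solved with mixed integer programming,'' {\it IEEE Trans. Intelligent Transportation Systems}, vol. 3, 2002.

\bibitem{rhythm} X. Chen, M. Li, X. Lin, Y. Yin and F. He, ``Rhythmic control of automated traffic, Part I: concept and properties at isolated intersections,'' {\it Transportation Science}, vol. 55, 2021.

\bibitem{falconer} K. J. Falconer, ``Sets with prescribed projections and Nikodym sets,'' {\it Proc. London Math. Soc.}, vol. 53, 1986.

\bibitem{cohen} A. Cohen, ``Fractal uncertainty for discrete 2D Cantor sets,'' arXiv:2206.14131.

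\bibitem{cover} T. M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' {\it IEEE Trans. Electronic Computers}, vol. EC-14, 1965.

\end{thebibliography}

\end{document}
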